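# Lotsizing with Arbitrary Batch Sizes and a Fixed Number of Items: No Loss in Cost under a Small Capacity Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Single item lotsizing with backlogging and a general number of batches is polynomially solvable for a constant batch size, and NP-hard for time-dependent batch sizes. We show that if batches may be overloaded by a fraction $\varepsilon$, then a plan costing no more than the original optimum can be found in time polynomial in the input size and $1/\varepsilon$. We also construct a linear formulation of polynomial size that lies between the convex hull of the feasible plans and that of the overloaded plans.

Both results hold whenever the number of items and the number of integer variables per period are fixed. The model allows an acyclic bill of materials without lead times, backlogging of final items, concave costs, shared capacities, cardinality constraints, and changeovers between binary set-up states. Flow balance, stock bounds on final items and purely integer constraints hold exactly. Every other constraint holds after a relative change of at most $\varepsilon$ in the coefficients of its continuous variables.

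**Keywords:** lotsizing, complexity, backlogging, resource augmentation, extended formulations.

## 1 Introduction

A lotsizing problem asks how much to produce in each of $n$ periods to meet known demands. Production takes place in batches of limited size, and a bounded number of batches can be installed in each period. Early production is held in stock, and late production creates a backlog. Several items may compete for the same resources, and some may be components of others.

Exact polynomial algorithms rely on special structure, most often a constant capacity. For one item and one batch per period, Florian and Klein [8] obtain $O(n^4)$ time with concave costs, and van Hoesel and Wagelmans [21] obtain $O(n^3)$ time with linear holding costs. Pochet and Wolsey [18] allow an unlimited number of batches. Van Vyve [23] solves the case with backlogging and time-dependent limits on the number of batches in $O(n^3)$ time. He proposes multi item problems linked by cardinality constraints or changeovers as a further direction. Extended formulations with backlogging and constant capacity appear in [24], and approximate ones are studied in [25].

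With arbitrary capacities, one item already gives an NP-hard problem [4, 9]. Mehiri et al. [17] extend the polynomial cases to capacities of bounded additive dimension. Ahmed et al. [2] treat serial systems with fixed numbers of levels and distinct capacities. For one item with nonnegative monotone costs, there are approximation schemes that respect the capacities and lose a factor $1+\varepsilon$ in cost [6, 22].

We place the tolerance on the capacities and lose nothing in cost. This is dual approximation in the sense of Hochbaum and Shmoys [12]; see [5] for recent work on integer programs. It requires no arithmetic structure in the capacities and no sign condition on the costs. It also applies to models in which exact feasibility is NP-hard. If $\mathcal P(\varepsilon)$ denotes the set of plans with tolerance $\varepsilon$, our formulation projects onto a polytope $Q$ with
$$\operatorname{conv}\mathcal P(0)\subseteq Q\subseteq\operatorname{conv}\mathcal P(\varepsilon).$$
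To our knowledge, the algorithm and the formulation are new even for one item with backlogging.

The closest general result is that of Bienstock and Muñoz [3] on problems of bounded treewidth. Their errors are additive, scale with the ranges of the variables, and affect the objective and the equations as well as the inequalities. In our setting, a uniform grid fine enough for the smallest batch can have exponential size. Rounding each lot and each stock to a few significant digits avoids this, but it destroys flow balance, and repairing the balance changes the cost. We use instead random deformations of the cumulative production axis that have mean zero and slope close to one. They change every lot by a small fraction of itself, preserve flow balance, and cannot increase a concave cost on average.

Several ingredients are borrowed. Mean-preserving discretization goes back at least to Madansky [15], and randomized rounding to geometric scales on tree decompositions is used by Lampis [13]. Storing a function at each grid point resembles Lovejoy's method for partially observed decision processes [14]. Our formulation adds martingale constraints, as in Strassen [20], to flow constraints of the kind derived from dynamic programs [16].

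Section 2 states the model. Section 3 develops a dynamic program and a linear program for an abstract problem on a tree. Section 4 applies them to lotsizing and contains the main results, Theorems 13 and 14. It also treats scenario trees for independent items and assembly systems, and shows which restrictions are unavoidable. Section 5 lists open questions.

## 2 Preliminaries

There are $q$ items and $n$ periods. All data are rational and encoded in binary. They include:

- $d^i_t\ge0$, the demand for item $i$ in period $t$, with $d^i_{1t}=\sum_{\tau\le t}d^i_\tau$;
- $C^i_t>0$, the batch size of item $i$ in period $t$;
- $\beta_{ij}\ge0$, the amount of item $i$ used in one unit of item $j$, which is zero unless $i<j$.

Item $i$ is *final* if $\beta_{ij}=0$ for all $j$. The variables of period $t$ are:

- $u_t=(x_t,s_t,r_t)\in\mathbb R_+^{3q}$, the production, stock and backlog;
- $y_t\in\mathbb Z^\ell$, where $\ell\ge q$, whose first $q$ entries count the installed batches;
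- $z_t\in\{0,1\}^\ell$, the set-up state passed to the next period.

We set $s_0=r_0=0$ and $z_0=0$. Problem $MLSB$ is

$$\min\ \sum_{t=1}^n\big(\varphi_t(u_t)+f_ty_t+e_tz_t\big)\tag{1}$$

subject to the following constraints, for all $i$ and $t$:

$$s^i_{t-1}+r^i_t+x^i_t=d^i_t+\sum_j\beta_{ij}x^j_t+r^i_{t-1}+s^i_t,\tag{2}$$

$$u_t\ge0,\qquad s^i_tr^i_t=0,\qquad r^i_t=0\ \text{ if $i$ is not final},\tag{3}$$

$$\underline I^i_t\le s^i_t-r^i_t\le\overline I^i_t\quad\text{if $i$ is final},\tag{4}$$

$$y_t\in\mathbb Z^\ell,\qquad 0\le y_t\le m_t,\qquad z_t\in\{0,1\}^\ell,\tag{5}$$

$$A_tu_t+E_ty_t+H_tz_t+H'_tz_{t-1}\le\gamma_t.\tag{6}$$

The bounds in (4) may be infinite, while $m_t$ is finite. System (6) contains the rows $x^i_t\le C^i_ty^i_t$ and any number of further rows. These can express minimum loads, shared capacities with set-up times, shared storage, cardinality constraints and changeovers.

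Each $\varphi_t$ is concave on $\mathbb R^{3q}_+$. At rational points it has rational values computable in polynomial time. Linear costs of either sign and nonnegative fixed charges are special cases.

**Definition 1** *Let $0\le\varepsilon\le1/2$. An $\varepsilon$-plan is a vector $(u,y,z)$ that satisfies (2)–(5), and satisfies (6) with $A_t$ replaced by $A_t-\varepsilon|A_t|$. The set of $\varepsilon$-plans is $\mathcal P(\varepsilon)$. A plan is a $0$-plan.*

Absolute values are taken entrywise. Thus a batch constraint becomes $(1-\varepsilon)x^i_t\le C^i_ty^i_t$, and a row without continuous variables is unchanged. Each set $\mathcal P(\varepsilon)$ is a finite union of polytopes.

We need two known results.

**Proposition 1** [19, Theorem 10.2] *If a polytope in $\mathbb R^k$ is defined by rational inequalities of encoding length at most $\tau$ each, then its vertices have encoding length at most $4k^2\tau$.* ∎

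**Proposition 2** [7, 11] *In fixed dimension, the vertices of the convex hull of the integer points of a rational polytope, given by inequalities, can be listed in polynomial time.* ∎

## 3 Building Blocks

### 3.1 Relative Displacements

Fix a finite set $K$ of rational *anchors* with $\min K=0$ and $\max K=U\ge1$. A *point* on a finite index set $B$ is a vector $\xi\in[0,U]^B$. A *displacement* is a vector $\Delta\in\mathbb R^B$. We regard the anchors as additional indices that never move, by setting $\xi_\kappa=\kappa$ and $\Delta_\kappa=0$ for $\kappa\in K$. Define
$$\|\Delta\|_\xi=\inf\{\alpha\ge0:\ |\Delta_a-\Delta_b|\le\alpha|\xi_a-\xi_b|\ \text{ for all }a,b\in B\cup K\},$$
$$D(\xi,\alpha)=\{\xi+\Delta:\ \|\Delta\|_\xi\le\alpha\}.$$

The quantity $\|\Delta\|_\xi$ may be infinite. It satisfies the triangle inequality, and it does not increase when $\xi$ and $\Delta$ are restricted to a subset of $B$. The set $D(\xi,\alpha)$ is convex. If $\alpha<1$, its members order $B\cup K$ exactly as $\xi$ does, ties included. In particular they are points.

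**Lemma 3** *If $\xi'\in D(\xi,\alpha)$ and $\alpha<1$, then for every $\Delta$,*
$$(1-\alpha)\|\Delta\|_{\xi'}\le\|\Delta\|_\xi\le(1+\alpha)\|\Delta\|_{\xi'}.$$

**Proof.** Each $|\xi'_a-\xi'_b|$ lies between $(1-\alpha)|\xi_a-\xi_b|$ and $(1+\alpha)|\xi_a-\xi_b|$. ∎

**Lemma 4** *Given a point $\xi$ on $B$ and $S\subseteq B$, one can compute a linear map $J^S_\xi:\mathbb R^S\to\mathbb R^B$ such that*
$$(J^S_\xi\Delta)|_S=\Delta\qquad\text{and}\qquad\|J^S_\xi\Delta\|_\xi\le\|\Delta\|_{\xi|_S}.$$

**Proof.** Keep the coordinates in $S$. For $v\in B\setminus S$, choose $a,b\in S\cup K$ such that $\xi_a$ is the largest value not above $\xi_v$ and $\xi_b$ is the smallest value not below it. Write $\xi_v=\lambda\xi_a+(1-\lambda)\xi_b$ with $0\le\lambda\le1$, and put
$$(J^S_\xi\Delta)_v=\lambda\Delta_a+(1-\lambda)\Delta_b.$$

Suppose that $\alpha=\|\Delta\|_{\xi|_S}$ is finite. Then $\xi_a\mapsto\Delta_a$, for $a\in S\cup K$, is a well-defined $\alpha$-Lipschitz function. Its piecewise linear interpolation on $[0,U]$ is also $\alpha$-Lipschitz, and its value at $\xi_v$ is $(J^S_\xi\Delta)_v$. ∎

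**Example 1** *Let $K=\{0,100\}$, and let $\xi=(40,\ 40.001)$ be two successive cumulative productions. Move the first coordinate to $41$. Lemma 4 moves the second to $41+0.001\cdot59/60$. Both coordinates move by about a thousand times the lot between them, but that lot changes by only $1/60$ of itself.*

We next define a grid. Let $0<\rho\le1$, let $|B|\le w$, and let $R>w$ be an integer. A point is *$\rho$-separated* if each $|\xi_a-\xi_b|$, for $a,b\in B\cup K$, is zero or at least $\rho$. Put
$$F=\{0\}\cup\big\{2^{k-1}\rho\,(1+j/R):\ k=0,\dots,\lceil\log_2(U/\rho)\rceil,\ \ j=0,\dots,R\big\}.$$
Every $g\in[\rho/2,U]$ lies between two elements of $F$ that differ by at most $g/R$.

The *grid* $\Gamma(B)$ consists of all points that can be built as follows. Take the indices of $B$ in some order. Give each one the value of an anchor or of an earlier index, plus or minus an element of $F$. Then
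$$|\Gamma(B)|\le w!\,\big(2(|K|+w)|F|\big)^w.\tag{7}$$

**Lemma 5** *If $\xi$ is $(\rho/2)$-separated, there is a random point $\tilde\xi\in\Gamma(B)\cap D(\xi,w/R)$ with $\mathbb E\tilde\xi=\xi$.*

**Proof.** The distinct values of $\xi$ cut an interval between consecutive anchors into at most $w+1$ gaps, each of length at least $\rho/2$. In each such interval select a longest gap. Round the length of every other gap to one of its two neighbours in $F$, with probabilities that preserve its mean. Let the selected gap absorb the total change.

All gap lengths keep their means. Each rounded gap changes by at most a fraction $1/R$ of its length. Hence the selected gap changes by at most a fraction $w/R<1$ of its length.

The new lengths define $\tilde\xi$. Every distance $|\xi_a-\xi_b|$ is a sum of gap lengths, so $\tilde\xi\in D(\xi,w/R)$ and $\mathbb E\tilde\xi=\xi$. Values to the left of a selected gap are reached from the left anchor by steps in $F$. Values to its right are reached in the same way from the right anchor. Ties use the step $0$. Thus $\tilde\xi\in\Gamma(B)$. ∎

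### 3.2 A Dynamic Program

Consider a tree on the nodes $1,\dots,n$, rooted at $1$. For deterministic lotsizing it will be a path. Each node $t$ has a set $B_t$ of at most $w$ indices, and $V=\bigcup_tB_t$. We assume that for each $v\in V$, the nodes $t$ with $v\in B_t$ form a connected subtree. Let $\nu_t$ be the number of descendants of $t$, including $t$. If $k$ is a child of $t$, put $S_k=B_k\cap B_t$.

Fix $0<\delta\le1/2$ and set
$$\eta=\frac{\delta}{4n},\qquad R=\left\lceil\frac{2w}{\eta}\right\rceil,\qquad\delta_t=4(n-\nu_t)\eta.$$
Note that $\delta_1=0$ and $\delta_t\le\delta$. For each node we are given a set $G_t\subseteq\Gamma(B_t)$. For each $\xi\in G_t$ we are given a concave function $c_{t,\xi}$ on $D(\xi,\delta)$.

Grid points at adjacent nodes need only agree approximately on their common indices.

**Definition 2** *Let $k$ be a child of $t$. Points $\xi\in G_t$ and $\zeta\in G_k$ are linked if*
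$$\xi|_{S_k}\in D\big(\zeta|_{S_k},\ 2(\nu_t-\nu_k)\eta\big).$$
*The transfer map $T_{k,\zeta}:\mathbb R^{B_t}\to\mathbb R^{B_k}$ is*
$$T_{k,\zeta}(\omega)=\zeta+J^{S_k}_\zeta\big(\omega|_{S_k}-\zeta|_{S_k}\big).$$

The transfer map is affine, and $T_{k,\zeta}(\omega)$ agrees exactly with $\omega$ on $S_k$.

**Lemma 6** *If $\xi$ and $\zeta$ are linked, then $T_{k,\zeta}$ maps $D(\xi,\delta_t)$ into $D(\zeta,\delta_k)$.*

**Proof.** Let $\theta=2(\nu_t-\nu_k)\eta<1$ and $\omega\in D(\xi,\delta_t)$. With all vectors restricted to $S_k$, Lemma 3 gives
$$\|\omega-\zeta\|_\zeta\le\|\omega-\xi\|_\zeta+\theta\le(1+\theta)\delta_t+\theta\le\delta_t+2\theta=\delta_k.$$
Now apply Lemma 4. ∎

The algorithm either discards a point $\xi\in G_t$ or selects, for each child $k$, a linked point $\zeta(k,\xi)$. These pointers define the function
$$\Psi_{t,\xi}(\omega)=c_{t,\xi}(\omega)+\sum_{k\text{ child of }t}\Psi_{k,\zeta(k,\xi)}\big(T_{k,\zeta(k,\xi)}(\omega)\big).\tag{8}$$
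It gives the cost of the decisions selected for $\xi$ when the true values on $B_t$ are $\omega$.

SOLVE-TREE

1. For each node $t$, children before parents, and each $\xi\in G_t$:
   - If some child has no surviving point linked to $\xi$, discard $\xi$.
   - Otherwise, for each child $k$, let $\zeta(k,\xi)$ minimize $\Psi_{k,\zeta}(T_{k,\zeta}(\xi))$ over the surviving points $\zeta\in G_k$ linked to $\xi$.
2. If no point of $G_1$ survives, return "fail".
3. Let $\xi^1$ minimize $\Psi_{1,\xi}(\xi)$ over the surviving points of $G_1$, and set $\omega^1\leftarrow\xi^1$.
4. For each node $k\ne1$ with parent $t$, parents before children, set $\xi^k\leftarrow\zeta(k,\xi^t)$ and $\omega^k\leftarrow T_{k,\xi^k}(\omega^t)$.
5. Return the points $\xi^t$ and the vector $X'\in\mathbb R^V$ with $X'|_{B_t}=\omega^t$ for all $t$.

**Proposition 7** *For each surviving $\xi\in G_t$, the function $\Psi_{t,\xi}$ is defined and concave on $D(\xi,\delta_t)$. Unless it fails,* SOLVE-TREE *returns a vector $X'$ such that*
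$$X'|_{B_t}\in D(\xi^t,\delta)\ \text{ for all }t,\qquad\sum_tc_{t,\xi^t}(X'|_{B_t})=\Psi_{1,\xi^1}(\xi^1).$$
*If the functions $c_{t,\xi}$ can be evaluated in polynomial time, the running time is polynomial in $n$ and the encoding lengths of $\delta$, $K$ and the lists $G_t$.*

**Proof.** The first assertion follows by induction from (8) and Lemma 6, since transfer maps are affine. Lemma 6 also gives $\omega^t\in D(\xi^t,\delta_t)$, by induction from the root. Adjacent vectors $\omega^t$ and $\omega^k$ agree on $S_k$, so the connectivity assumption makes $X'$ well defined. Expanding (8) gives the cost identity.

The algorithm makes $O(n\max_t|G_t|^2)$ evaluations of functions $\Psi$. Each follows the pointers through at most $n$ nodes. Every argument is obtained from a grid point by at most $n$ affine maps of polynomial encoding length, so it also has polynomial encoding length. ∎

### 3.3 A Linear Program

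We bound the cost of the output by means of a linear system. It has a variable $\mu_t(\xi)\ge0$ for each $\xi\in G_t$. For each node $k$ with parent $t$, it has a variable $\pi_k(\xi,\zeta)\ge0$ for each linked pair in $G_t\times G_k$. The constraints are

$$\sum_{\xi\in G_1}\mu_1(\xi)=1,\tag{9}$$

$$\sum_\zeta\pi_k(\xi,\zeta)=\mu_t(\xi)\quad(\xi\in G_t),\qquad\quad\sum_\xi\pi_k(\xi,\zeta)=\mu_k(\zeta)\quad(\zeta\in G_k),\tag{10}$$

$$\sum_\xi\pi_k(\xi,\zeta)\,\big(\xi|_{S_k}-\zeta|_{S_k}\big)=0\quad(\zeta\in G_k).\tag{11}$$

By (9) and (10), each $\mu_t$ is a probability distribution. Constraint (11) requires the discrepancies arriving at each grid point to cancel on average.

**Proposition 8** *If $(\mu,\pi)$ solves (9)–(11), then* SOLVE-TREE *does not fail, and*
$$\sum_tc_{t,\xi^t}(X'|_{B_t})\le\sum_t\sum_{\xi\in G_t}\mu_t(\xi)\,c_{t,\xi}(\xi).$$

**Proof.** Suppose that $\mu_t(\xi)>0$. By (10), each child $k$ has a point $\zeta$ linked to $\xi$ with $\mu_k(\zeta)>0$. By induction from the leaves, every point of positive mass therefore survives. All sums below run over terms of positive mass.

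Let $M_t=\sum_\xi\mu_t(\xi)\Psi_{t,\xi}(\xi)$. The minimum taken in Step 1 is at most any average over surviving linked points. Hence
$$M_t\le\sum_\xi\mu_t(\xi)c_{t,\xi}(\xi)+\sum_{k\text{ child of }t}\ \sum_{\xi,\zeta}\pi_k(\xi,\zeta)\,\Psi_{k,\zeta}\big(T_{k,\zeta}(\xi)\big).$$

Fix $k$ and $\zeta$. The points $T_{k,\zeta}(\xi)$ lie in $D(\zeta,\delta_k)$ by Lemma 6. By (10) and (11), their average with weights $\pi_k(\xi,\zeta)/\mu_k(\zeta)$ is $\zeta$. Concavity gives
$$\sum_\xi\pi_k(\xi,\zeta)\,\Psi_{k,\zeta}\big(T_{k,\zeta}(\xi)\big)\le\mu_k(\zeta)\,\Psi_{k,\zeta}(\zeta).$$

Thus $M_t\le\sum_\xi\mu_t(\xi)c_{t,\xi}(\xi)+\sum_{k\text{ child of }t}M_k$. Summing over the tree bounds $M_1$ by the right-hand side of the proposition. Finally, $\Psi_{1,\xi^1}(\xi^1)\le M_1$ by Step 3, and Proposition 7 applies. ∎

The next result shows that the system represents separated vectors with no error in the mean.

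**Proposition 9** *Let $X\in[0,U]^V$ and write $X^t=X|_{B_t}$. Suppose that, for every $t$, the point $X^t$ is $\rho$-separated and $\Gamma(B_t)\cap D(X^t,\delta)\subseteq G_t$. Then (9)–(11) has a solution in which each $\mu_t$ is supported on $D(X^t,\delta)$ and has mean $X^t$.*

**Proof.** Starting from the leaves, we construct random points $\tilde\xi^t\in\Gamma(B_t)$ such that
$$\mathbb E\tilde\xi^t=X^t,\qquad\|\tilde\xi^t-X^t\|_{X^t}\le\nu_t\eta.\tag{12}$$
The point $\tilde\xi^t$ will depend only on random choices made in the subtree of $t$.

For each child $k$ of $t$, define
$$\Delta^k=J^{S_k}_{X^t}\big((\tilde\xi^k-X^k)|_{S_k}\big).$$
These displacements are independent. By Lemma 4 they have mean zero and satisfy $\|\Delta^k\|_{X^t}\le\nu_k\eta$. Put $\bar\xi=X^t+\sum_k\Delta^k$, the sum being empty at a leaf. Then
$$\|\bar\xi-X^t\|_{X^t}\le(\nu_t-1)\eta\le1/2,$$
so $\bar\xi$ is a $(\rho/2)$-separated point.

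Obtain $\tilde\xi^t$ from $\bar\xi$ by Lemma 5, using fresh randomness. Lemma 3 gives $\|\tilde\xi^t-\bar\xi\|_{X^t}\le2w/R\le\eta$. This proves (12). Since $\nu_t\eta\le\delta$, we have $\tilde\xi^t\in G_t$.

Now fix a child $k$. On the indices $S_k$,
$$\tilde\xi^t-\tilde\xi^k=(\tilde\xi^t-\bar\xi)+\sum_{k'\ne k}\Delta^{k'}.\tag{13}$$
The norm of (13) at $X|_{S_k}$ is at most $\eta+(\nu_t-1-\nu_k)\eta=(\nu_t-\nu_k)\eta$. By Lemma 3, its norm at $\tilde\xi^k|_{S_k}$ is at most twice this. So $\tilde\xi^t$ and $\tilde\xi^k$ are always linked.

The first term on the right of (13) has mean zero given the points of all the children. The other terms have mean zero and are independent of $\tilde\xi^k$. Hence (13) has mean zero given $\tilde\xi^k$.

Let $\mu_t$ be the distribution of $\tilde\xi^t$, and let $\pi_k$ be the joint distribution of $(\tilde\xi^t,\tilde\xi^k)$. They satisfy (9)–(11). ∎

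## 4 Problems with Arbitrary Batch Sizes

### 4.1 Cumulative Variables

To use Section 3, we write each lot, stock and backlog as a nonnegative combination of nonnegative differences. For this we split the production of a component according to its eventual use, much as in the expansion of product structures by Afentakis and Gavish [1].

A *chain* is a sequence of items $\sigma=(i_1,\dots,i_k)$, with $k\ge1$, whose weight $\beta_\sigma=\beta_{i_1i_2}\cdots\beta_{i_{k-1}i_k}$ is positive. A chain $(i)$ has weight $1$. For $k\ge2$, let $\sigma^-=(i_2,\dots,i_k)$. Let $\Sigma_i$ be the set of chains starting at $i$, and let $\Sigma'_i=\Sigma_i\setminus\{(i)\}$. The total number $\chi$ of chains is less than $2^q$. It equals $q$ if all items are final.

The variable $X^\sigma_t$ is the cumulative production of $i_1$ assigned to $\sigma$, measured in units of $i_k$. We impose the following *order conditions* in period $t$:

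$$\begin{aligned}
&X^\sigma_t\ge X^\sigma_{t-1}&&\text{for all chains }\sigma,\\
&X^\sigma_t\ge X^{\sigma^-}_t&&\text{for all chains with at least two items},\\
&X^{(i)}_t\ge d^i_{1t}&&\text{if $i$ is not final},\\
&d^i_{1t}+\underline I^i_t\le X^{(i)}_t\le d^i_{1t}+\overline I^i_t&&\text{if $i$ is final},\\
&z_{t-1},z_t\in\{0,1\}^\ell,\\
&X^\sigma_0=0\text{ for all }\sigma,\ \text{ and }z_0=0&&\text{if }t=1.
\end{aligned}\tag{14}$$

The original variables are recovered by

$$\begin{aligned}
x^i_t&=\sum_{\sigma\in\Sigma_i}\beta_\sigma\big(X^\sigma_t-X^\sigma_{t-1}\big),\\
s^i_t&=\big(X^{(i)}_t-d^i_{1t}\big)^++\sum_{\sigma\in\Sigma'_i}\beta_\sigma\big(X^\sigma_t-X^{\sigma^-}_t\big),\\
r^i_t&=\big(d^i_{1t}-X^{(i)}_t\big)^+.
\end{aligned}\tag{15}$$

**Lemma 10** *A vector $u$ satisfies (2)–(4) if and only if it is given by (15) for some values satisfying (14) in every period.*

**Proof.** Write $W^i_t=\sum_{\tau\le t}x^i_\tau$. Equations (2) are equivalent to
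$$s^i_t-r^i_t=W^i_t-d^i_{1t}-\sum_j\beta_{ij}W^j_t.\tag{16}$$
Under (14) and (15),
$$W^i_t=\sum_{\sigma\in\Sigma_i}\beta_\sigma X^\sigma_t,\qquad\sum_j\beta_{ij}W^j_t=\sum_{\sigma\in\Sigma'_i}\beta_\sigma X^{\sigma^-}_t.$$
This gives (16). Conditions (3) and (4) follow from (14), since $\Sigma'_i$ is empty for a final item.

Conversely, suppose that $u$ satisfies (2)–(4). Treat the items in the order $q,\dots,1$. For a final item put $X^{(i)}_t=W^i_t$. For any other item $i$, define vectors $N_t\in\mathbb R^{\Sigma_i}$ by
$$N^{(i)}_t=d^i_{1t},\qquad N^\sigma_t=\beta_\sigma X^{\sigma^-}_t\quad(\sigma\in\Sigma'_i).$$
Then $0=N_0\le N_1\le\dots\le N_n$. By (16), the coordinates of $N_t$ sum to $W^i_t-s^i_t\le W^i_t$.

Join consecutive vectors $N_t$ by segments, and continue from $N_n$ along a ray that increases coordinate $(i)$. This nondecreasing curve has exactly one point with any given nonnegative coordinate sum. Define $(\beta_\sigma X^\sigma_t)_{\sigma\in\Sigma_i}$ to be the point with sum $W^i_t$. It is zero for $t=0$, is nondecreasing in $t$, and is at least $N_t$.

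Thus (14) holds, and (15) reproduces $x$. It also reproduces $s$ and $r$, because (2) and (3) determine them from $x$. ∎

We now specify the objects of Section 3. The tree is the path $1,\dots,n$. The set $B_t$ indexes all variables $X^\sigma_\tau$ and $z^j_\tau$ with $\tau\in\{t-1,t\}$, so $w=2(\chi+\ell)$. From now on, a vector $X\in\mathbb R^V$ includes the $z$-coordinates.

Let $U$ be the largest of $1$, the finite constants in (14), and the numbers $\sum_tC^i_tm^i_t/\beta_\sigma$ for $\sigma\in\Sigma_i$. By Lemma 10, every plan is represented by a vector in $[0,U]^V$. Let $K$ consist of $0$, $1$, $U$ and all nonnegative finite constants in (14).

For a point $\xi$ on $B_t$, write $u_t(\xi)$ for the vector (15), and $z_{t-1}(\xi)$ and $z_t(\xi)$ for its set-up coordinates.

**Lemma 11** *Suppose that a point $\xi$ on $B_t$ satisfies (14), and let $\delta<1$. Then $u_t(\cdot)$ is affine on $D(\xi,\delta)$. Every $\xi'\in D(\xi,\delta)$ satisfies (14), has the same set-up coordinates as $\xi$, and satisfies*
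$$|u_t(\xi')-u_t(\xi)|\le\delta\,u_t(\xi).$$

**Proof.** The points $\xi$ and $\xi'$ order the coordinates and anchors in the same way. A comparison with a negative or infinite constant has the same outcome for all points. Hence (14) is preserved, as are coordinates equal to $0$ or $1$.

The sign of $X^{(i)}_t-d^i_{1t}$ is also preserved. On $D(\xi,\delta)$, each entry of (15) is therefore a fixed nonnegative combination of nonnegative differences. Each of these differences changes by at most a fraction $\delta$ of its value at $\xi$. ∎

**Lemma 12** *Let $u\ge0$ and $|u'-u|\le\delta u$. If $\alpha,\delta\ge0$ and $\alpha+2\delta\le1$, then for any matrix $A$,*
$$\big(A-(\alpha+2\delta)|A|\big)u'\le\big(A-\alpha|A|\big)u.$$

**Proof.** Compare term by term. For a positive entry of $A$, use $(1-\alpha-2\delta)(1+\delta)\le1-\alpha$. For a negative entry, use $(1+\alpha+2\delta)(1-\delta)\ge1+\alpha$. ∎

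### 4.2 Lotsizing with a Fixed Number of Items

**Theorem 13** *Fix $q$ and $\ell$. Given an instance of $MLSB$ and a rational $0<\varepsilon\le1/2$, a deterministic algorithm, polynomial in the input size and $1/\varepsilon$, does one of the following:*

*(i) it returns an $\varepsilon$-plan whose cost is at most the cost of every plan;*

*(ii) it reports correctly that no plan exists.*

**Proof.** We first choose $\rho$. Fix $y$ and $z$ satisfying (5). For each final item $i$ and each $t$, fix one of the inequalities $X^{(i)}_t\ge d^i_{1t}$ and $X^{(i)}_t\le d^i_{1t}$. Under these choices (15) is affine, and the vectors $X\in[0,U]^V$ satisfying (14) and (6) form a polytope.

Call the vertices of these polytopes, and the corresponding plans, *basic*. By Lemma 10, every plan is a convex combination of basic plans. By concavity, some basic plan is optimal if a plan exists.

The defining inequalities have polynomial encoding length, uniformly over the choices made. By Proposition 1 we can compute a polynomially bounded integer $L$ such that all anchors and all coordinates of basic vectors have denominators at most $2^L$. Every basic vector is then $\rho$-separated for $\rho=2^{-2L}$.

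Next we define the input of SOLVE-TREE. Put $\delta=\varepsilon/4$. For $\xi\in\Gamma(B_t)$, let $Y_t(\xi)$ be the set of $y\in\mathbb Z^\ell$ with $0\le y\le m_t$ and
$$(A_t-2\delta|A_t|)\,u_t(\xi)+E_ty+H_tz_t(\xi)+H'_tz_{t-1}(\xi)\le\gamma_t.$$
Let $G_t$ consist of the grid points that satisfy (14) and have $Y_t(\xi)\ne\emptyset$. For $\xi\in G_t$, define
$$c_{t,\xi}(\omega)=\varphi_t(u_t(\omega))+e_tz_t(\xi)+\min\{f_ty:\ y\in Y_t(\xi)\}.$$
This function is concave on $D(\xi,\delta)$ by Lemma 11.

For fixed $q$ and $\ell$, the number $w$ is fixed, $|K|=O(n)$, and $|F|=O((n/\varepsilon)\log(2U/\rho))$. By (7) the grids have polynomial size. Proposition 2 allows us to compute the sets $G_t$ and the minima over $Y_t(\xi)$. By Proposition 7, SOLVE-TREE runs in polynomial time.

Suppose that it returns $X'$ and the points $\xi^t$. Let $u'$ be given by (15) for $X'$, let $z'$ be the set-up coordinates of $X'$, and let $y'_t$ minimize $f_ty$ over $Y_t(\xi^t)$. Since $X'|_{B_t}\in D(\xi^t,\delta)$, Lemmas 10 and 11 give (2)–(5). Lemmas 11 and 12, with $\alpha=2\delta$, give (6) with $A_t-\varepsilon|A_t|$ in place of $A_t$. Thus $(u',y',z')$ is an $\varepsilon$-plan, and its cost is $\sum_tc_{t,\xi^t}(X'|_{B_t})$.

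Now let $(u,y,z)$ be any basic plan, with basic vector $X$. By Lemmas 11 and 12, with $\alpha=0$, every $\xi\in\Gamma(B_t)\cap D(X^t,\delta)$ satisfies (14) and has $y_t\in Y_t(\xi)$. Hence Proposition 9 applies. As $u_t(\cdot)$ is affine on $D(X^t,\delta)$, it yields a solution of (9)–(11) such that
$$\sum_\xi\mu_t(\xi)u_t(\xi)=u_t,\qquad\text{and}\qquad z_t(\xi)=z_t,\ \ y_t\in Y_t(\xi)\ \text{ whenever }\mu_t(\xi)>0.\tag{17}$$
By concavity of $\varphi_t$,
$$\sum_\xi\mu_t(\xi)c_{t,\xi}(\xi)\le\varphi_t(u_t)+e_tz_t+f_ty_t.$$

Proposition 8 shows that the algorithm does not fail and that its output costs no more than $(u,y,z)$. Taking an optimal basic plan proves (i). If the algorithm fails, there is no basic plan and hence no plan. ∎

The sets $G_t$ and the system (9)–(11) do not depend on the costs. They therefore give a formulation.

**Theorem 14** *Fix $q$ and $\ell$. Given constraints (2)–(6) and a rational $0<\varepsilon\le1/2$, one can construct, in time polynomial in the input size and $1/\varepsilon$, a linear system whose projection $Q$ on the variables $(u,y,z)$ satisfies*
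$$\operatorname{conv}\mathcal P(0)\subseteq Q\subseteq\operatorname{conv}\mathcal P(\varepsilon).$$

**Proof.** Take (9)–(11) with the sets $G_t$ of the previous proof. For each $\xi\in G_t$ and each vertex $v$ of $\operatorname{conv}Y_t(\xi)$, add a variable $\lambda_t(\xi,v)\ge0$. Add the equations
$$\sum_v\lambda_t(\xi,v)=\mu_t(\xi),\qquad y_t=\sum_{\xi,v}\lambda_t(\xi,v)\,v,$$
$$u_t=\sum_\xi\mu_t(\xi)\,u_t(\xi),\qquad z_t=\sum_\xi\mu_t(\xi)\,z_t(\xi).$$
By (7) and Proposition 2, the construction is polynomial. By (17), $Q$ contains every basic plan. This gives the first inclusion.

For the second inclusion, take $(u,y,z)\in Q$, with corresponding $(\mu,\pi,\lambda)$. Choose any linear objective (1), and define $c_{t,\xi}$ from it as before. The equations above show that $\sum_{t,\xi}\mu_t(\xi)c_{t,\xi}(\xi)$ is at most the objective value of $(u,y,z)$. By Proposition 8, SOLVE-TREE returns an $\varepsilon$-plan of no greater value.

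Thus the polytope $\operatorname{conv}\mathcal P(\varepsilon)$ is nonempty, and no hyperplane strictly separates $(u,y,z)$ from it. ∎

The tolerance can also be placed on the benchmark, so that the output is exactly feasible.

**Corollary 15** *Under the assumptions of Theorem 13, say that a plan has a margin if it satisfies (6) with $A_t+2\varepsilon|A_t|$ in place of $A_t$. If such a plan exists, one can find, in time polynomial in the input size and $1/\varepsilon$, an exactly feasible plan that costs no more than any plan with a margin.*

**Proof.** Apply Theorem 13 to $A'_t=A_t+2\varepsilon|A_t|$. The batch rows keep their form, with sizes $C^i_t/(1+2\varepsilon)$. Since $|A'_t|\le2|A_t|$, we have $A'_t-\varepsilon|A'_t|\ge A_t$. The output therefore satisfies (6). ∎

### 4.3 Single Item Lotsizing with Backlogging

We return to the model of [23, Section 4.3], now with time-dependent batch sizes. Its feasible set $LSB(C)$ is defined by
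$$s_{t-1}+r_t+x_t=d_t+r_{t-1}+s_t,\qquad x_t\le C_ty_t,\qquad y_t\in\{0,\dots,m_t\},$$
together with $x,s,r\ge0$ and $s_0=r_0=s_n=r_n=0$. The cost is $\sum_t(f_ty_t+p_tx_t+h_ts_t+g_tr_t)$, where $h_t+g_t\ge0$.

**Corollary 16** *Let $0<\varepsilon\le1$ and $LSB(C)\ne\emptyset$. In time polynomial in the input size and $1/\varepsilon$, one can find a point of $LSB((1+\varepsilon)C)$ whose cost is at most the minimum over $LSB(C)$. Within the same bound, one can construct an extended formulation of a polyhedron $Q'$ with*
$$\operatorname{conv}LSB(C)\subseteq Q'\subseteq\operatorname{conv}LSB((1+\varepsilon)C).$$

**Proof.** Take $q=\ell=1$ and $\underline I_n=\overline I_n=0$, and ignore $z$. Apply Theorems 13 and 14 with tolerance $\varepsilon/2$, noting that $1/(1-\varepsilon/2)\le1+\varepsilon$.

Let $Z$ be the cone generated by the directions that increase $s_t$ and $r_t$ equally, for $1\le t<n$. Then $LSB(C)=\mathcal P(0)+Z$ and $\mathcal P(\varepsilon/2)+Z\subseteq LSB((1+\varepsilon)C)$. The cost is nonnegative on $Z$, which gives the first assertion. For the second, take $Q'=Q+Z$. ∎

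### 4.4 Lotsizing on a Scenario Tree

In the stochastic version of $MLSB$, the periods are the $n$ nodes of an explicitly given rooted tree. The index $t-1$ denotes the parent of $t$, and cumulative sums run along the path from the root. Probabilities are included in the costs.

**Proposition 17** *Theorems 13 and 14 hold on scenario trees, provided that each item that is not final has no external demand and is used directly in exactly one other item. This covers independent items, serial systems and assembly systems.*

**Proof.** Use the scenario tree in Section 3, with the same sets $B_t$. The variables of a node occur only in its own set and in those of its children, so the connectivity assumption holds. The only step that used a path was the converse part of Lemma 10.

To replace that step, let $\sigma(i)$ be the unique chain from $i$ to a final item. Put $X^{\sigma(i)}_t=W^i_t/\beta_{\sigma(i)}$, and put $X^\sigma_t=0$ for all other chains. If $i$ is used in $j$, then $\sigma(i)^-=\sigma(j)$, and (16) gives
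$$X^{\sigma(i)}_t-X^{\sigma(j)}_t=s^i_t/\beta_{\sigma(i)}\ge0.$$
The other conditions in (14), and the equations (15), follow directly. ∎

### 4.5 Limits

Standard reductions show that neither the tolerance nor the bound on the number of items can simply be removed.

**Proposition 18** *Deciding whether a plan exists is NP-hard for $q=\ell=1$. Unless P = NP, the running time in Theorem 13 cannot be made polynomial in the input size and $\log(1/\varepsilon)$. Unless P = NP, the theorem also fails when $q=\ell$ is part of the input.*

**Proof.** Consider a Subset Sum instance with positive integers $a_1,\dots,a_n$ and target $b\ge1$. Take one item with $m_t=1$ and with $x_t=a_ty_t$, written as two rows of (6). The only demand is $b$ in period $n$, and the final net stock must be zero.

A plan exists exactly when the Subset Sum instance is solvable. Moreover, any $\varepsilon$-plan satisfies $|\sum_ta_ty_t-b|\le\varepsilon b$. For $\varepsilon=1/(2b)$ it therefore gives a solution. This proves the first two assertions.

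Now consider Bin Packing with positive integer sizes $a_1,\dots,a_q$ and $n$ bins of integer size $b$. This problem is NP-hard with $b$ in unary [10]. Take $q$ final items, where item $i$ has the single demand $d^i_n=a_i$ and zero final net stock. Put $C^i_t=a_i$ and $m^i_t=1$, add the rows $\sum_ix^i_t\le b$, and charge one unit per batch.

A packing gives a plan of cost $q$. Conversely, an $\varepsilon$-plan of cost at most $q$ produces each item in a single period. For $\varepsilon=1/(b+2)$, its period loads are integers not exceeding $b/(1-\varepsilon)<b+1$. It therefore gives a packing. ∎

## 5 Perspectives

For fixed numbers of items and integer variables per period, an inverse polynomial tolerance on the capacities is enough to reach the optimal cost in polynomial time. Backlogging is handled at no additional expense, in line with the observation in [23] that it often leaves the complexity of lotsizing unchanged.

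A first question concerns efficiency. Our polynomials have degree $O(\chi+\ell)$, and we have not tried to make them practical. The number $\chi$ of chains can be exponential in $q$. Can the degree be made polynomial in $q+\ell$ for every bill of materials? For one item, is there an algorithm of low degree whose number of arithmetic operations depends only on $n$ and $1/\varepsilon$?

A second question concerns the form of the tolerance. We allow every installed batch to be overloaded. For one item with linear costs, does Corollary 16 remain true under the stronger requirement $x_t\le C_t(y_t+\varepsilon)$, with $x_t=0$ whenever $y_t=0$?

Finally, Proposition 17 excludes components shared by several products on a scenario tree. The use of such a component need not be known when it is produced, so the splitting in Lemma 10 is not available. That case is left open.
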